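# Nonparametric intensity estimation from noisy observations of a point process without an error sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the intensity of a point process on the circle or the two-dimensional torus from $n$ realizations whose points are displaced by errors with unknown density. For Poisson processes this requires extra information, usually a sample of errors. We show that correlation between the hidden points can replace that sample. If the process is second-order intensity-reweighted stationary and its pair correlation function has a power singularity at the origin, then the intensity is identifiable up to translation, although both the error density and the pair correlation function are unknown. For parametric pair correlation functions we determine the minimax rate. On the circle it is
$$n^{-2p/(2p+2a+1)}+n^{-2p/(4a+2b+1)},$$
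where $p$, $a$ and $b$ measure the smoothness of the intensity, the error density and the pair correlation function. The rate for known errors is therefore attainable exactly when $p\ge a+b$. In dimension two the second term is $(\log n/n)^{p/(2a+b)}$. In both cases it is governed by an effective resistance in the frequency lattice. Our estimator adapts to $p$ and $a$ without loss.

## 1. Introduction

Point patterns in ecology, neuroscience and imaging are rarely Poisson, and their points are rarely recorded at the true positions. Let $\widetilde N=\sum_j\delta_{x_j}$ be a finite point process on $\mathbb T=(\mathbb R/\mathbb Z)^D$. Its *product densities* $\rho_k$ are defined by
$$\mathbb E\sum\nolimits^{\neq}\varphi(x_{j_1},\dots,x_{j_k})=\int_{\mathbb T^k}\varphi\,\rho_k,$$
where the sum runs over distinct indices. The *intensity* is $\lambda=\rho_1$. The usual way to combine a varying intensity with interaction is *second-order intensity-reweighted stationarity* [BMW00], that is,
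$$\rho_2(x,y)=\lambda(x)\lambda(y)\,g(x-y). \tag{1}$$
The function $g$ is the *pair correlation function*. Poisson processes have $g\equiv1$. The common inhomogeneous log-Gaussian Cox and determinantal models also satisfy (1), as does every independent thinning of a stationary process with a pair correlation function.

Given independent copies $\widetilde N_i=\sum_j\delta_{x_{ij}}$ of $\widetilde N$, we observe only
$$N_i=\sum_j\delta_{x_{ij}+\varepsilon_{ij}},\qquad i=1,\dots,n. \tag{2}$$
Addition is modulo 1. The errors $\varepsilon_{ij}$ are i.i.d. with density $f$ and independent of the hidden processes.

Intensity estimation under a known distortion is treated in [AB06, Cuc08, BGKM13]. If $f$ is unknown and $\widetilde N$ is Poisson, the data determine nothing but $\lambda\star f$. One may then assume Gaussian errors and a restricted support [SV10, Col+26], or observe labelled replicates [LV98, Neu07, CGL24], or observe $m$ pure errors. Kroll [Kro17], building on [JS13], solved the last problem on the circle. For Sobolev smoothness $p$ and errors of order $a$, he found the minimax rate $n^{-2p/(2p+2a+1)}+m^{-(p\wedge a)/a}$.

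The closest work without such information is that of Gassiat, Le Corff and Lehéricy [GLL22]. They identify a light-tailed Euclidean signal with dependent components under arbitrary noise with independent components, and obtain logarithmic rates. Their argument continues characteristic functions analytically from the origin, which is not possible on the circle.

We show that in the circular model of [Kro17] the error sample can be dropped once the points interact. Call $g$ *rough of order $b$* if its Fourier coefficients are asymptotic to a nonzero multiple of the $(-b)$-th power of the frequency. For instance, exponential covariance models have $b=D+1$. We prove three things.

- Roughness alone makes $\lambda$ identifiable up to translation, with $f$ and $g$ both nonparametric.
- For $D\in\{1,2\}$ and $g$ in a parametric family, the minimax rate is the rate for known errors plus an explicit second term. This term is negligible for smooth enough intensities.
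- Roughness is needed: there are Cox processes with known, infinitely differentiable $g$ for which no polynomial rate is possible.

The reason for these results is that noise blurs the mean of the process but not the envelope of its fine fluctuations. At high frequencies, the second moments form a Toeplitz matrix with symbol $\lambda^2$, up to a diagonal change of basis. This reveals the coarse shape of $\lambda$. Given that shape, neighbouring entries reveal the phase increments of $f$, which in turn give the fine structure of $\lambda$.

Summing phase increments goes back to Knox and Thompson [KT74]; see also [DBS25]. Identifying a filter from a *known* modulation is studied in [SG98]. The role of lattice geometry and resistance in estimation from differences is known from [BH07, AMMSS18]. Here the modulation is itself the unknown, and the lower bound has to account for correlations of every order.

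Section 2 proves identifiability and constructs the estimator. Section 3 contains the minimax theory and Section 4 the adaptive version. The proofs are in Appendices A and B.

## 2. Methodology

### 2.1. Notation

Let $D\in\{1,2\}$, $\mathbf e_j(x)=\exp(2\pi i\,j\cdot x)$ and $[\varphi]_j=\int\varphi\,\mathbf e_{-j}$ for $j\in\mathbb Z^D$. We write $|j|$ for the maximum norm, $\langle j\rangle=(1+j\cdot j)^{1/2}$, and $\mathcal U$ for the set of the $D$ coordinate vectors. The $\mathbb L^2$ norm is $\|\cdot\|$, and $\|\varphi\|_p^2=\sum_j\langle j\rangle^{2p}|[\varphi]_j|^2$. Constants in $\lesssim$ and $\asymp$ depend only on the classes under consideration. Finally,
$$R_k=k\quad(D=1),\qquad R_k=\log(1+k)\quad(D=2).$$

### 2.2. The minimax point of view

For a class $\mathcal P$ of laws of $\widetilde N$ and a class $\mathcal F$ of error densities, put
$$\mathcal R_n(\mathcal P,\mathcal F)=\inf_{\widetilde\lambda}\ \sup_{P\in\mathcal P}\ \sup_{f\in\mathcal F}\ \mathbb E\|\widetilde\lambda-\lambda\|^2 .$$
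The infimum is over estimators based on (2) alone. Translating $\widetilde N$ and the errors in opposite directions leaves the data unchanged, so our classes will contain a centring convention.

### 2.3. Sequence space representation

Let $\ell=\lambda\star f$. Define
$$V_{i,jk}=\sum\nolimits^{\ne}_{y,y'\in N_i}\mathbf e_{-j}(y)\mathbf e_k(y'),\qquad M_{jk}=\mathbb EV_{i,jk}.$$
The product densities of $N_i$ are $\rho_k\star f^{\otimes k}$. Hence (1) gives
$$[\ell]_j=[f]_j[\lambda]_j,\qquad M_{jk}=[f]_j\overline{[f]_k}\,A_{jk},\qquad A_{jk}=\sum_l[g]_l[\lambda]_{j-l}\overline{[\lambda]_{k-l}}. \tag{3}$$
Formally, $g$ is *rough of order* $b>D$ if $\langle j\rangle^b[g]_j\to\sigma\neq0$ as $|j|\to\infty$. In that case $\langle j\rangle^bA_{j+h,j}\to\sigma[\lambda^2]_h$ by Lemma 7 below. This leads to our first result, which holds in every dimension.

**Theorem 1.** *Consider two models satisfying (1), with parameters $(\lambda,g,f)$ and $(\lambda',g',f')$. Let $g$ and $g'$ be rough of orders $b$ and $b'$. Assume that $0<\|\lambda\|_p,\|\lambda'\|_p<\infty$ for some $p>b\vee b'$, and that $[f]_j\ne0$ for all large $|j|$. If the noisy processes have the same first two product densities, then $\lambda'$ is a translate of $\lambda$.*

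If moreover no $[\lambda]_j$ vanishes, then $f'$ is the opposite translate of $f$ by (3).

### 2.4. Construction of the estimator

Suppose that $g$ belongs to a family $(g_\vartheta)_{\vartheta\in\Theta}$ whose limits $\sigma(\vartheta)$ have a common sign $s$. Write $A_{jk}(\mu,\vartheta)$ for the matrix in (3) with $(\mu,g_\vartheta)$ in place of $(\lambda,g)$. The construction uses integers $J\le L$, a constant $v$ and a compact set $\Lambda_{p_0}\subset\mathbb L^2$. These are fixed in Section 3.1 and do not depend on $n$.

We take $n$ large and even, and put $n'=n/2$. Let $\widehat{[\ell]}_j$ and $\widehat M_{jk}$ be the averages of $\int\mathbf e_{-j}\,dN_i$ and $V_{i,jk}$ over $i\le n'$.

*Flows.* Let $j_0=(J,\dots,J)$. From each pair $\pm j$ with $|j|>J$ choose one member that has a coordinate equal to $|j|$, and call the resulting set $\mathbb H$. For $j\in\mathbb H$ let $S_j=\{J,\dots,J+2|j|\}$ if $D=1$. If $D=2$, let $S_j$ be the product of this set with $\{-|j|,\dots,|j|\}$, with the factors exchanged when $j_1\neq|j|$. Then
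$$j_0,\,j\in S_j\subset\{l:J\le|l|\le3|j|\}.$$
We identify the edge from $l$ to $l+u$, $u\in\mathcal U$, with the matrix index $e=(l+u,l)$. Let $(w_e)$ be the unit current flow from $j_0$ to $j$ in $S_j$ [LP16, Chapter 2]. It satisfies
$$|w_e|\le1,\qquad\sum_ew_e^2\lesssim R_{|j|},\qquad\sum_ew_e(\theta_{l+u}-\theta_l)=\theta_j-\theta_{j_0}\ \text{ for all }\theta:S_j\to\mathbb R. \tag{4}$$
For the middle bound when $D=2$, average lattice paths that follow straight lines from $j_0$ to a uniform point of $S_j$ and on to $j$. This flow is $O(1/t)$ at distance $t$ from the nearer endpoint, and the current flow has no greater energy.

*Phases.* Put $t_n=12000\,v\log(n)/n$. Let $\Omega_j$ be the event that $\widehat{[\ell]}_{j_0}$, $\widehat M_{j_0j_0}$, $\widehat M_{jj}$ and all $\widehat M_e$ with $e$ in $S_j$ have squared modulus at least $t_n$. On $\Omega_j$, choose arguments $\widehat\psi_e$ of $s\widehat M_e$ whose oriented sum around every unit square of $S_j$ lies in $(-\pi,\pi]$. This can be done square by square, and is no condition if $D=1$.

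The bias of $\widehat\psi_e$ would accumulate along the flow. We remove it by estimating a Taylor polynomial of the logarithm without bias:
$$T_e=\sum_{m=1}^{\lceil3\log n\rceil}\frac{(-1)^{m+1}}m\binom{n'}m^{-1}\sum_{\substack{I\subset\{n'+1,\dots,n\}\\|I|=m}}\ \prod_{i\in I}\Big(\frac{V_{i,e}}{\widehat M_e}-1\Big).$$
Now set
$$\widehat F_j=\widehat{[\ell]}_{j_0}\Big|\frac{\widehat M_{jj}}{\widehat M_{j_0j_0}}\Big|^{1/2}\exp\Big(i\sum_ew_e(\widehat\psi_e+\Im T_e)\Big),$$
$$G_j(\mu,\vartheta)=[\mu]_{j_0}\Big|\frac{A_{jj}}{A_{j_0j_0}}\Big|^{1/2}\exp\Big(i\sum_ew_e\operatorname{Arg}(sA_e)\Big),\qquad A=A(\mu,\vartheta).$$
At the true parameters, $\widehat F_j/G_j$ estimates $[f]_j$. It takes the place of the error sample.

*Contrast.* For a possibly data-dependent set $\mathcal K\subset\{j\in\mathbb H:|j|\le n\}$, define
$$\begin{aligned}\Upsilon(\mu,\vartheta,z)={}&\sum_{|j|\le L}\big|\widehat{[\ell]}_j-z_j[\mu]_j\big|^2+\sum_{|j|,|k|\le L}\big|\widehat M_{jk}-z_j\bar z_kA_{jk}(\mu,\vartheta)\big|^2\\&+\sum_{j\in\mathbb H}\Big|[\mu]_j-\mathbf 1_{\{j\in\mathcal K\}}\mathbf 1_{\Omega_j}\frac{G_j(\mu,\vartheta)}{\widehat F_j}\widehat{[\ell]}_j\Big|^2 .\end{aligned} \tag{5}$$
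We minimize this continuous function over $\mu\in\Lambda_{p_0}$, $\vartheta\in\Theta$ and $|z_j|\le1$ with $z_0=1$. The estimator $\widehat\lambda_{\mathcal K}$ is the first component of a measurable minimizer.

## 3. Minimax theory

### 3.1. Model assumptions

For $a>0$ and $d\ge1$, let $\mathcal F_a^d$ be the class of densities with
$$d^{-1}\le\langle j\rangle^{2a}|[f]_j|^2\le d\qquad\text{for all }j.$$
The phases of the $[f]_j$ are unrestricted.

**Assumption 1.** The set $\Theta$ is a compact subset of a Euclidean space, and $b>D$. The functions $\vartheta\mapsto\langle j\rangle^b[g_\vartheta]_j$ are Lipschitz. As $|j|\to\infty$ they converge, in supremum norm and Lipschitz seminorm, to a function $\sigma$ with $s\sigma>0$. Moreover $\|g_\vartheta-g_{\vartheta'}\|\gtrsim|\vartheta-\vartheta'|$.

Fix $p_0>b$, $r>1$ and $\eta>0$. Let $J$ be the integer from Lemma 7, which depends only on $p_0$, $r$ and the family. Let $\Lambda_p$ consist of all $\lambda$ with
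$$\|\lambda\|_p\le r,\qquad\lambda\ge1/r,\qquad[\lambda^2]_u\ge1/r\ \ (u\in\mathcal U),\qquad|[\lambda]_j|\ge\eta\ \ (|j|\le J). \tag{6}$$
That $[\lambda^2]_u$ is real and positive is the centring convention. Apart from this, the last two conditions keep finitely many coefficients away from zero. They exclude, for example, constant intensities.

Fix also a sequence $(\beta_k)$. Let $\mathcal P_p$ be the class of all laws satisfying (1) with $\lambda\in\Lambda_p$, $g=g_\vartheta$ for some $\vartheta\in\Theta$, and $\|\rho_k\|_\infty\le\beta_k$ for all $k$. Nothing else is assumed about correlations of order three and higher.

In the estimator we take $v=\beta_1+2\beta_2+4\beta_3+\beta_4$. We take $L$ sufficiently large in terms of $p_0$, $r$, $\eta$ and the family (see Section A.4).

### 3.2. Minimax lower bounds

Put
$$\Psi_n=n^{-\frac{2p}{2p+2a+D}},\qquad\Phi_n=\begin{cases}n^{-\frac{2p}{4a+2b+1}},&D=1,\\[2pt](\log n/n)^{\frac{2p}{4a+2b}},&D=2.\end{cases}$$
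Thus $\Phi_n\asymp K^{-2p}$ when $R_KK^{4a+2b}\asymp n$. The lower bounds hold for any $J$ in (6), do not need Assumption 1, and rest on two conditions.

**(C1)** We have $p>D$, and $\Lambda_p$ contains a trigonometric polynomial $\lambda_0$ with $\|\lambda_0\|_p<r$ and $\min\lambda_0>1/r$.

**(C2)** $X$ is a bounded, nonnegative, stationary, measurable random field with mean one. The function $g(x-y)=\mathbb EX(x)X(y)$ satisfies $[g]_j\lesssim\langle j\rangle^{-b}$.

Let $\mathcal P_p^X$ be the class of Cox processes driven by $\lambda X$ with $\lambda\in\Lambda_p$. In this class the law of $X$ is completely known. The first bound is valid even for a known error density.

**Theorem 2.** *Let (C1) and (C2) hold and let $p\ge a$. There is $f_0\in\mathcal F_a^1$ such that $\mathcal R_n(\mathcal P_p^X,\{f_0\})\gtrsim\Psi_n$ for all large $n$.*

The second bound is the price of not knowing $f$. It holds even if all moduli $|[f]_j|$ are known.

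**Theorem 3.** *Let (C1) and (C2) hold and let $a>1+D/2$. Then $\mathcal R_n(\mathcal P_p^X,\mathcal F_a^1)\gtrsim\Phi_n$ for all large $n$.*

If $g$ is infinitely differentiable, Theorem 3 applies for every $b$. No polynomial rate is then possible.

### 3.3. Upper bound

Our estimator is, up to $\Phi_n$ and a negligible term, as good as the orthonormal series estimator that knows $f$.

**Theorem 4.** *Let Assumption 1 hold and let $p\ge p_0$. Uniformly over $\mathcal P_p$, $\mathcal F_a^d$ and all choices of $\mathcal K$,*
$$\mathbb E\|\widehat\lambda_{\mathcal K}-\lambda\|^2\lesssim\mathbb E\Big[\sum_{j\in\mathcal K}\Big|\frac{\widehat{[\ell]}_j}{[f]_j}-[\lambda]_j\Big|^2+\sum_{j\in\mathbb H\setminus\mathcal K}|[\lambda]_j|^2\Big]+\Phi_n+\frac{\log n}n. \tag{7}$$
*For $\mathcal K=\{j\in\mathbb H:|j|\le n^{1/(2p+2a+D)}\}$, the right-hand side is $\lesssim\Psi_n+\Phi_n$.*

Since $\Phi_n\gtrsim\Psi_n$ whenever $p<a$, the three theorems combine as follows.

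**Corollary 5.** *Under the assumptions of Theorems 3 and 4, and if $\mathcal P_p^X\subset\mathcal P_p$,*
$$\mathcal R_n(\mathcal P_p,\mathcal F_a^d)\asymp\mathcal R_n(\mathcal P^X_p,\mathcal F_a^d)\asymp\Psi_n+\Phi_n .$$
*This is the rate for known errors if and only if $p\ge a+b$ (for $D=1$) or $p>a+b-1$ (for $D=2$).*

We do not determine the rate for nonparametric $g$, where Theorem 1 gives identifiability only, nor for $D\ge3$.

### 3.4. Examples of convergence rates

The functions $\varphi$ for which $\sigma(\varphi)=\lim\langle j\rangle^b[\varphi]_j$ exists form a Banach algebra under a multiple of the norm $\sup_j\langle j\rangle^b|[\varphi]_j|$. Splitting the convolution sum according to the smaller index gives
$$\sigma(\varphi\chi)=\sigma(\varphi)\chi(0)+\varphi(0)\sigma(\chi).$$
The Matérn covariances, $[\Gamma_\vartheta]_j=\vartheta_1(\vartheta_2+j\cdot j)^{-b/2}$, depend smoothly on $\vartheta\in(0,\infty)^2$ in this algebra. The parameter is recovered smoothly from $[\Gamma_\vartheta]_0$ and $[\Gamma_\vartheta]_u$. Hence Assumption 1 holds on compact parameter sets in both of the following cases.

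- *Log-Gaussian Cox processes* with unknown variance and range. Here $g_\vartheta=\exp\Gamma_\vartheta$ and $\sigma=\vartheta_1\exp\Gamma_\vartheta(0)$.
- *Determinantal processes* with kernel $\sqrt{\lambda(x)\lambda(y)}\,\Gamma_\vartheta(x-y)/\Gamma_\vartheta(0)$, with $\vartheta_1=1$ and unknown range. Here $g_\vartheta=1-\Gamma_\vartheta^2/\Gamma_\vartheta(0)^2$ and $\sigma=-2/\Gamma_\vartheta(0)$.

A field as in (C2) exists for every rough $g$ with $[g-1]_j\ge0$ and $g(0)\le3/2$. Take
$$X(x)=1+\sqrt{2(g(0)-1)}\,\cos 2\pi(Z\cdot x+W),$$
where $\mathbb P(Z=j)\propto[g-1]_j$ and $W$ is independent and uniform on $[0,1]$. For large $r$ and then small $\eta$, condition (C1) holds with $\lambda_0=1+\frac14\sum_u\cos(2\pi u\cdot x)+\eta\sum_{|j|\le J}\mathbf e_j$.

| $D$ | $b$ | $\Psi_n$ | $\Phi_n$ | No loss if and only if |
|---|---|---|---|---|
| 1 | 2 | $n^{-2p/(2p+2a+1)}$ | $n^{-2p/(4a+5)}$ | $p\ge a+2$ |
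| 2 | 3 | $n^{-p/(p+a+1)}$ | $(\log n/n)^{p/(2a+3)}$ | $p>a+2$ |

*Table 1. The rates of Corollary 5 for exponential covariances ($b=D+1$), where $p>b$ and $a>1+D/2$.*

## 4. Adaptive estimation

The parameters $p$ and $a$ enter the estimator only through $\mathcal K$. By (7), it suffices to choose $\mathcal K$ well for the problem with known errors. Dyadic block thresholding (compare [HKP98]) does so without using $f$.

For $i\ge0$ with $2^{i+1}\le n$, let $\mathcal B_i=\{j:2^i\le|j|<2^{i+1}\}$ and $\nu_i^2=v|\mathcal B_i|/n'$. Keep the block $\mathcal B_i$ if
$$\sum_{j\in\mathcal B_i}|\widehat{[\ell]}_j|^2\ge36\nu_i^2 .$$
Let $\widehat{\mathcal K}$ be the part of $\mathbb H$ covered by the kept blocks.

**Theorem 6.** *Let Assumption 1 hold. The estimator $\widehat\lambda_{\widehat{\mathcal K}}$ does not depend on $p$, $a$ or $d$. For all $p\ge p_0$, $a>0$ and $d\ge1$,*
$$\sup_{P\in\mathcal P_p}\sup_{f\in\mathcal F_a^d}\mathbb E\|\widehat\lambda_{\widehat{\mathcal K}}-\lambda\|^2\lesssim\Psi_n+\Phi_n .$$

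## Appendix A. Proofs of Sections 2 and 3

### A.1. Proof of Theorem 1

Put $t_h=[\lambda^2]_h/[\lambda^2]_0$ and $s=\operatorname{sign}\sigma$, and define $t'_h$ and $s'$ likewise. Apply Lemma 7 a) to each model, with a one-point family. It shows that $M_{jj}\ne0$, and hence $[f']_j\ne0$, for large $|j|$. It also gives, for fixed $h,l$ and $|j|\to\infty$,
$$\frac{M_{j+l+h,j+l}}{|M_{j+l+h,j+l+h}M_{j+l,j+l}|^{1/2}}=\frac{[f]_{j+l+h}\overline{[f]_{j+l}}}{|[f]_{j+l+h}[f]_{j+l}|}\,\big(s\,t_h+o(1)\big).$$
The same holds for the second model, with the same left-hand side.

By a diagonal argument, choose a sequence $|j|\to\infty$ along which the phase of $[f']_{j+l}/[f]_{j+l}$ converges to some $\omega_l$ for every $l$. Taking $h=0$ gives $s=s'$. Therefore
$$t_h=\omega_{l+h}\bar\omega_l\,t'_h\qquad\text{for all }h,l.$$
The $h$ for which $\omega_{l+h}\bar\omega_l$ does not depend on $l$ form a subgroup of $\mathbb Z^D$. It contains the support of $t'$, and the common value is a character of it. This character extends to $\mathbb Z^D$, so $t_h=\mathbf e_h(x_0)t'_h$ for some $x_0$ and all $h$.

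Hence $\lambda^2$ is proportional to a translate of $\lambda'^2$. Both intensities are nonnegative and have integral $[\ell]_0$, which proves the claim. ∎

### A.2. Proof of Theorem 2

Let $[f_0]_j=\langle j\rangle^{-a}$. This is a periodized Bessel kernel, and thus a density bounded away from zero. Let $N_0\ge1$ bound the degree of $\lambda_0$. Take $K\asymp n^{1/(2p+2a+D)}$ and $I=2\mathbb Z^D\cap[K,2K]^D$, and put
$$\lambda_\tau=\lambda_0+\zeta K^{-p-D/2}\sum_{j\in I}\tau_j\cos(2\pi j\cdot x),\qquad\tau\in\{\pm1\}^I.$$
The perturbation is $O(\zeta)$ in $\|\cdot\|_p$ and in supremum norm, and $O(K^{-p})$ in $\mathbb L^2$. For large $K$ it changes neither $[\lambda^2]_u$ nor the coefficients with $|j|\le J$. So $\lambda_\tau\in\Lambda_p$ for a small constant $\zeta$.

Let $\tau$ and $\tau'$ differ in one coordinate, and put $\delta=\lambda_\tau-\lambda_{\tau'}$. By telescoping, $\lambda_\tau^{\otimes k}-\lambda_{\tau'}^{\otimes k}$ is the sum of the $k$ terms $\lambda_0\otimes\dots\otimes\delta\otimes\dots\otimes\lambda_0$ and a remainder. The remainder has norm at most $C^k\|\delta\|K^{-p}\le C^k\|\delta\|K^{-a}$.

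To obtain the noisy product densities we multiply by $\mathbb E\prod_iX(x_i)\le C^k$ and convolve with $f_0^{\otimes k}$. By stationarity, after the multiplication the $k$ main terms have Fourier support in $\{|\sum_ij_i|\ge K-kN_0\}$. If $kN_0\le K/2$, some $|j_i|$ is at least $K/(2k)$ there. The convolution then contributes a factor $C^kK^{-a}$. If $kN_0>K/2$, we have $K^a\le C^k$ anyway.

Lemma 8 now bounds the squared Hellinger distance between the two samples by $CnK^{-2a}\|\delta\|^2\lesssim\zeta^2$. Assouad's lemma [Tsy09, Theorem 2.12] gives a lower bound of order $|I|K^{-2p-D}\asymp\Psi_n$. ∎

### A.3. Proof of Theorem 3

*The hypotheses.* Choose an integer $K$ with $R_KK^{4a+2b}\asymp n$, and let $\mathbf k=Ku$ for some $u\in\mathcal U$. Since $2p>D+1$, we can fix $\gamma\in(0,1)$ so small that $K_1=K^{1-\gamma}$ satisfies
$$K^{-2p}K_1^{D-4a-2b}\le K^{-4a-2b-1}. \tag{8}$$
Fix also an integer $\nu_0\ge1$ with $2p\nu_0\ge4a+2b+1$.

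Let $\chi(j)$ equal $1$ for $|j|\le K_1$ and $0$ for $|j|\ge K/2$. In between, let it be affine in $|j|$ if $D=1$, and affine in $\log|j|$ if $D=2$. Put
$$\phi_j=\sum_{|\nu|\le\nu_0}\nu\,\chi(j-\nu\mathbf k).$$
This sequence is odd and vanishes for $|j|\le K/2$. It has $O(K^D)$ nonzero terms, and it equals $\nu$ within distance $K_1$ of $\nu\mathbf k$ for $|\nu|\le\nu_0$. Direct summation gives $\sum_j(\phi_{j+u}-\phi_j)^2\lesssim1/R_K$ for $u\in\mathcal U$. Hence
$$\sum_j(\phi_{j+w}-\phi_j)^2\lesssim|w|^2/R_K\qquad\text{for all }w\in\mathbb Z^D. \tag{9}$$

With $\lambda=\lambda_0+\zeta K^{-p}\cos(2\pi\mathbf k\cdot x)$, define
$$[\lambda_\pm]_j=[\lambda]_je^{\pm i\zeta\phi_j},\qquad[f_\pm]_j=\langle j\rangle^{-a}e^{\mp i\zeta\phi_j}.$$
As in A.2, we have $\lambda_\pm\in\Lambda_p$ for small $\zeta$ and large $K$. Also $\|\lambda_+-\lambda_-\|^2\gtrsim\zeta^4\Phi_n$. Since $\|f_\pm-f_0\|_\infty\lesssim K^{D-a}\to0$, the $f_\pm$ are densities in $\mathcal F_a^1$ bounded away from zero.

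By Lemma 8 and the two-point bound [Tsy09, Theorem 2.2], it remains to show that the noisy product densities satisfy
$$\|\varrho_k^+-\varrho_k^-\|\le C^k\zeta n^{-1/2}\qquad\text{for all }k\ge1. \tag{10}$$

*Reduction to a lattice sum.* By stationarity, $\mathbb E\prod_{i\le k}[X]_{l_i}$ vanishes unless $\sum_il_i=0$. In that case the two largest $|l_i|$ differ by a factor of at most $k$. We have $\mathbb E|[X]_l|^2=[g]_l$, so the Cauchy–Schwarz inequality bounds the moment by $C^k(1+\max_i|l_i|)^{-b}$.

The Fourier coefficient of $\varrho_k^\pm$ at $(j_1,\dots,j_k)$ is
$$\sum_{m_1,\dots,m_k}e^{\mp i\zeta\omega}\,\prod_i\langle j_i\rangle^{-a}[\lambda]_{m_i}\cdot\mathbb E\prod_i[X]_{j_i-m_i},\qquad\omega=\sum_i(\phi_{j_i}-\phi_{m_i}).$$
At most $C^k$ tuples $m$ contribute. So (10) follows if, for each of them,
$$S:=\prod_i|[\lambda]_{m_i}|^2\sum_{\sum j_i=\sum m_i}\frac{\omega^2\prod_i\langle j_i\rangle^{-2a}}{(1+\max_i|j_i-m_i|)^{2b}}\le\frac{C^k}{K^{4a+2b}R_K}. \tag{11}$$
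The sum in (11) is always at most $C^k$. Thus (11) holds if $kN_0>K_1/2$, and also if more than $\nu_0$ of the $m_i$ equal $\pm\mathbf k$. We exclude these cases. Below, powers of $k$ are absorbed into $C^k$.

*Case 1: no $m_i$ equals $\pm\mathbf k$.* Then $\omega=\sum_i\phi_{j_i}$ and $|\sum_im_i|\le K/4$. If $\omega\neq0$, one index, say $j_1$, lies in the support of $\phi$. Another, say $j_2$, then has $|j_2|\ge K/(4k)$. These two indices and the denominator give the factor $C^kK^{-4a-2b}$.

With $w=\sum_im_i-\sum_{i\ge3}j_i$, we have
$$\omega=\phi_{j_1}-\phi_{j_1-w}+\sum_{i\ge3}\phi_{j_i}.$$
By (9), the sum of $\omega^2$ over $j_1$ is at most $Ck\big(|w|^2/R_K+K^D\sum_{i\ge3}\phi_{j_i}^2\big)$. Now sum over $j_3,\dots,j_k$ with the weights $\langle j_i\rangle^{-2a}$. Because $2a>D+2$, the result is at most
$$C^k(1/R_K+K^{2D-2a})\le C^k/R_K .$$

*Case 2: some $m_i$ equals $\pm\mathbf k$.* The prefactor in (11) is at most $C^kK^{-2p}$. Put $\nu=\sum_i\phi_{m_i}$. Then $|\nu|\le\nu_0$ and $|\sum_im_i-\nu\mathbf k|\le K_1/2$. Call $j_i$ large if $|j_i|>K_1/(2k)$.

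Suppose that all indices except possibly one are not large. The exceptional index is then within $K_1$ of $\nu\mathbf k$, so $\omega=0$. Likewise $\omega=0$ if $\max_i|j_i-m_i|\le K_1/2$.

Every remaining term has two large indices and a denominator of order at least $K_1^{2b}$. Eliminate one large index through the constraint and sum over the others. This gives $S\le C^kK^{-2p}K_1^{D-4a-2b}$, and (8) yields (11). ∎

### A.4. Proof of Theorem 4

Let $\Upsilon_*$ be the value of (5) at the true triple $(\lambda,\vartheta,([f]_j))$. We first prove the deterministic inequality
$$\|\widehat\lambda_{\mathcal K}-\lambda\|^2\lesssim\Upsilon_* . \tag{12}$$
Let $(\mu,\vartheta',z)$ be the minimizer. A prime marks quantities evaluated at $(\mu,\vartheta')$. Put
$$\delta=\mu-\lambda,\qquad q_j=z_j/[f]_j,\qquad\Delta=2d(2L)^{2a+b}\Upsilon_*^{1/2},\qquad\tau=\|\delta\|+\Delta.$$
Both triples have contrast at most $\Upsilon_*$. Hence, for $|j|,|k|\le L$,
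$$|q_j[\mu]_j-[\lambda]_j|\le\Delta,\qquad\langle k\rangle^b|q_j\bar q_kA'_{jk}-A_{jk}|\le\Delta. \tag{13}$$
Since $\|\delta\|\le2r$, we may assume that $\Delta$ is below a small constant.

We will choose an integer $H\ge J$ and a small $\epsilon>0$ at the end. Let $\Pi$ be the projection on the frequencies $|j|\le H$, and $\Pi^\perp=I-\Pi$. The constants in Steps 1 to 4 do not depend on $H$, $\epsilon$, $L$, $a$ or $d$.

*Step 1: the pair correlation.* For $|j|\le J$, (6) and (13) give $|q_j-1|\le\tau/\eta$. Hence $|A'_{jk}-A_{jk}|\lesssim\tau$ for $|j|,|k|\le J$. Replacing $\mu$ by $\lambda$ in $A'_{jk}$ costs $O(\|\delta\|)$. By (18) below, $|\vartheta'-\vartheta|\lesssim\tau$.

*Step 2: high frequencies.* Let $|l|\ge J$ and $h\in\mathcal U\cup\{0\}$. By Lemma 7, the functions $s\langle l\rangle^bA_{l+h,l}$ are uniformly Lipschitz. Their values lie in a fixed compact subset of the open right half-plane. With (4), the ratio $\pi_j=G'_j/G_j$ therefore satisfies
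$$|\pi_j|\lesssim1,\qquad|\pi_j-1|\lesssim|j|^D\tau.$$
Let $y_j$ be the term subtracted in the last sum of (5) at the true triple. At the minimizer that term is $\pi_jy_j$, and
$$|[\delta]_j|\le|[\mu]_j-\pi_jy_j|+|\pi_j||y_j-[\lambda]_j|+|\pi_j-1||[\lambda]_j|.$$
Summing squares over $j\in\mathbb H$ with $|j|>H$, we get
$$\|\Pi^\perp\delta\|\lesssim\Delta+H^{D-p_0}\tau. \tag{14}$$

*Step 3: the envelope.* Let $E_{l,h}$ be the remainders in Lemma 7. Choose $j_*$ such that they have supremum norm and Lipschitz constant at most $\epsilon$ whenever $|l-j_*|\le H$ and $|h|\le H$. We require $L\ge|j_*|+H$.

For $h\in\mathcal U\cup\{0\}$ put $t_h=\sigma[\lambda^2]_h/(\sigma'[\mu^2]_h)$. By (6) these numbers are positive and of order one, and $t_0=1+O(\tau)$. Lemma 7 gives $A_{l+h,l}/A'_{l+h,l}=t_h+O(\epsilon\tau)$. With $\kappa=\epsilon\tau+\Delta$, (13) then shows that
$$q_{l+h}\bar q_l=t_h+O(\kappa)$$
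whenever $l$ and $l+h$ are within distance $H$ of $j_*$. Thus $|q_l|^2=t_0+O(\kappa)$, and the arguments of neighbouring $q_l$ differ by $O(\kappa)$. Following a lattice path, we obtain
$$q_{j_*+h}\bar q_{j_*}=t_0+O(H\kappa)\qquad\text{for all }|h|\le H.$$
Insert this in (13), and note that $t_0E'_{j_*,h}-E_{j_*,h}=O(\epsilon\tau)$. We find $t_0\sigma'[\mu^2]_h-\sigma[\lambda^2]_h=O(H\kappa)$. In terms of $\omega=\|\lambda\|/\|\mu\|$ and $\mu_*=\omega\mu$, this gives
$$\|\Pi(\mu_*^2-\lambda^2)\|\lesssim H^2\kappa. \tag{15}$$

*Step 4: closing the loop.* Let $\delta_*=\mu_*-\lambda$. Since $1/r\le\mu_*+\lambda\lesssim1$,
$$r^{-1}\|\delta_*\|^2\le\int(\mu_*^2-\lambda^2)\,\delta_*\lesssim\|\delta_*\|\big(\|\Pi(\mu_*^2-\lambda^2)\|+\|\Pi^\perp\delta_*\|\big).$$
We have $\delta_*=\delta+(\omega-1)\mu$ and $|\omega-1|\lesssim\tau$. Hence
$$\|\Pi^\perp\delta_*\|\lesssim\|\Pi^\perp\delta\|+H^{-p_0}\tau.$$
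Moreover $(\omega-1)[\mu]_0=[\delta_*]_0-[\delta]_0$, and $|[\delta]_0|\le\Delta$ because $q_0=1$. So $\|\delta\|\lesssim\|\delta_*\|+\Delta$. Together with (14) and (15), these bounds give
$$\|\delta\|\le C(H^2\epsilon+H^{D-p_0})(\|\delta\|+\Delta)+CH^2\Delta.$$
Choose first $H$ and then $\epsilon$ so that $C(H^2\epsilon+H^{D-p_0})\le1/2$. This fixes how large $L$ must be, and proves (12).

*Step 5: expectations.* Let $\Xi$ and $Q_j$ be as in Lemma 9. The loss is bounded, so $\Xi^\complement$ contributes $O(1/n)$. The first two sums in $\Upsilon_*$ have expectation $O(1/n)$ by (19). On $\Xi$, the third sum is at most
$$8\sum_{j\in\mathcal K}\Big|\frac{\widehat{[\ell]}_j}{[f]_j}-[\lambda]_j\Big|^2+\sum_{j\in\mathbb H\setminus\mathcal K}|[\lambda]_j|^2+2\sum_{j\in\mathbb H,\,|j|\le n}|[\lambda]_j|^2|Q_j-1|^2 .$$
By Lemma 9, the expectation of the last term on $\Xi$ is at most a constant times
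$$\max_{k\ge1}k^{-2p}\min\{1,R_kk^{4a+2b}/n\}\lesssim\Phi_n+\log(n)/n .$$
This proves (7). For the cut-off at frequency $k$, the expectation on the right of (7) is $\lesssim k^{2a+D}/n+k^{-2p}$. The last claim follows. ∎

### A.5. Auxiliary results

**Lemma 7.** *Let Assumption 1 hold and $p_0>b$. For real $\mu$ with $\|\mu\|_{p_0}\le r$, write*
$$\langle j\rangle^bA_{j+h,j}(\mu,\vartheta)=\sigma(\vartheta)[\mu^2]_h+E_{j,h}(\mu,\vartheta). \tag{16}$$

*a) For each $h$, the supremum norm of $E_{j,h}$ and its Lipschitz constant for the metric $\|\mu-\mu'\|+|\vartheta-\vartheta'|$ are bounded in $j$ and tend to zero as $|j|\to\infty$.*

*b) There is $J$ such that, for all $\mu$ satisfying the first three conditions of (6) with $p=p_0$,*
$$|E_{j,h}|\le|\sigma|\,[\mu^2]_h/10\qquad\text{for }|j|\ge J,\ h\in\mathcal U\cup\{0\}, \tag{17}$$
$$\sum_{|j|,|k|\le J}|A_{jk}(\mu,\vartheta)-A_{jk}(\mu,\vartheta')|^2\gtrsim|\vartheta-\vartheta'|^2. \tag{18}$$

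*Proof.* a) We have
$$E_{j,h}=\sum_m\epsilon_{j,m}(\vartheta)\langle m\rangle^{p_0}[\mu]_{m+h}\overline{[\mu]_m},\qquad\epsilon_{j,m}=\frac{\langle j\rangle^b[g_\vartheta]_{j-m}-\sigma(\vartheta)}{\langle m\rangle^{p_0}}.$$
Since $\langle j\rangle\le\sqrt2\langle j-m\rangle\langle m\rangle$, the supremum norm and Lipschitz constant of $\epsilon_{j,m}$ are $O(\langle m\rangle^{b-p_0})$. For fixed $m$ they tend to zero as $|j|\to\infty$. Hence they do so uniformly in $m$. Now apply the Cauchy–Schwarz inequality. In differences, put the weight $\langle m\rangle^{p_0}$ on the factor that is not differenced.

b) Inequality (17) follows from a). The differences in (18) are Fourier coefficients of
$$\mu(x)\mu(y)(g_\vartheta-g_{\vartheta'})(x-y).$$
The $\mathbb L^2$ norm of this function is $\gtrsim|\vartheta-\vartheta'|$, because $\mu\ge1/r$. Its Sobolev norm of order $1/2$ is $\lesssim|\vartheta-\vartheta'|$. Indeed, $p_0>b>D$ implies both $\sum_m\langle m\rangle^{1/2}|[\mu]_m|\lesssim1$ and $\|g_\vartheta-g_{\vartheta'}\|_{1/2}\lesssim|\vartheta-\vartheta'|$. So the coefficients omitted from (18) contribute $O(|\vartheta-\vartheta'|^2/J)$, which is negligible for large $J$. ∎

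**Lemma 8.** *Let $X$ be as in (C2). Consider two Cox processes driven by functions of the form $(\lambda X)\star f$, where $0<c\le\lambda\le C$ and $f$ is a density with $f\ge c$. If their product densities satisfy $\|\varrho_k-\varrho'_k\|\le C^k\Delta$ for all $k\ge1$, then their squared Hellinger distance is $\lesssim\Delta^2$.*

*Proof.* For the driving field $Y=(\lambda X)\star f$, the Janossy densities are
$$\mathsf j_k(y)=\mathbb E\Big[e^{-\int Y}\prod_{i\le k}Y(y_i)\Big]=\sum_{m\ge0}\frac{(-1)^m}{m!}\int_{\mathbb T^m}\varrho_{k+m}(y,y')\,dy'.$$
The series gives $\|\mathsf j_k-\mathsf j'_k\|\le e^CC^k\Delta$. The field $Y$ is bounded and satisfies $Y\ge c^2\int X$. So $\mathsf j_k\gtrsim c^{2k}$ by Jensen's inequality. The squared Hellinger distance is at most
$$\sum_k\frac1{k!}\int\frac{(\mathsf j_k-\mathsf j_k')^2}{\mathsf j_k}\lesssim\Delta^2. \qquad ∎$$

We need two more tools. Sorting pairs of points by their coincidences gives
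$$\mathbb E\Big|\sum_{y\in N_1}\varphi(y)\Big|^2\le v\|\varphi\|^2,\qquad\mathbb E\Big|\sum\nolimits^{\ne}_{y,y'\in N_1}\varphi(y,y')\Big|^2\le v\|\varphi\|^2. \tag{19}$$
Also, every moment of the number of points is bounded on $\mathcal P_p$.

The second tool is the Fuk–Nagaev inequality of [EL08, Theorem 3.1]. Let $S=\sum_iZ_i$ be a sum of independent centred variables in a separable Banach space. Let $\varsigma^2$ be the largest variance of a linear functional of norm one applied to $S$. Then, for $q>2$ and $t>0$,
$$\mathbb P(\|S\|\ge2\mathbb E\|S\|+t)\le e^{-t^2/(3\varsigma^2)}+C_qt^{-q}\sum_i\mathbb E\|Z_i\|^q. \tag{20}$$

**Lemma 9.** *Let $\Xi$ be the event that all $\widehat{[\ell]}_l$ and $\widehat M_{ll'}$ with $|l|,|l'|\le3n$ are within $\sqrt{t_n}/10$ of their means. For $j\in\mathbb H$ with $|j|\le n$, put $Q_j=\mathbf 1_{\Omega_j}[f]_jG_j(\lambda,\vartheta)/\widehat F_j$. Then $\mathbb P(\Xi^\complement)\lesssim1/n$, we have $|Q_j|\le2$ on $\Xi$, and*
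$$\mathbb E\big[|Q_j-1|^2\mathbf 1_\Xi\big]\lesssim\min\{1,R_{|j|}|j|^{4a+2b}/n\}. \tag{21}$$

*Proof.* Apply (20) with $t=\sqrt{t_n}/20$ and $q=12$. Each of the $O(n^4)$ conditions defining $\Xi$ then fails with probability $O(n^{-5})$.

By (3), (6) and (17), the entries occurring in $\Omega_j$ have means of modulus $\gtrsim|j|^{-2a-b}$. So if $\Xi\setminus\Omega_j$ is nonempty, then $|j|^{4a+2b}\log(n)/n\gtrsim1$. In that case $\log n\lesssim R_{|j|}$, and the right-hand side of (21) is of order one. It remains to work on $\Xi\cap\Omega_j$. This event depends only on the first half of the sample.

On this event, $x_e=M_e/\widehat M_e-1$ has modulus at most $1/10$. By (3), the number
$$\widehat\psi_e+\Im\log(1+x_e)-\operatorname{Arg}(sA_e)$$
is an argument of $[f]_{l+u}\overline{[f]_l}$. The oriented sum of these numbers around a unit square lies in $2\pi\mathbb Z$. Its modulus is at most $\pi+8\arcsin(1/10)<2\pi$, so it vanishes. The numbers are therefore the increments $\theta_{l+u}-\theta_l$ of some choice of arguments $\theta_l$ of $[f]_l$ on $S_j$. By (4),
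$$Q_j=\frac{[\ell]_{j_0}}{\widehat{[\ell]}_{j_0}}\,\Big|\frac{M_{jj}\widehat M_{j_0j_0}}{\widehat M_{jj}M_{j_0j_0}}\Big|^{1/2}e^{-i\Im Z},\qquad Z=\sum_ew_e\big(T_e-\log(1+x_e)\big).$$
This shows $|Q_j|\le2$. By (19), the first two factors contribute $O(|j|^{4a+2b}/n)$ to (21).

To bound $Z$, condition on the first half of the sample. Let $P$ be the Taylor polynomial of $\log(1+x)$ of degree $m_n=\lceil3\log n\rceil$. Write $V_{i,e}/\widehat M_e-1=x_e+\xi_{i,e}$. Expanding the products gives
$$T_e=P(x_e)+\sum_{k=1}^{m_n}\frac{P^{(k)}(x_e)}{k!}\,U_k(e),\qquad U_k(e)=\binom{n'}k^{-1}\sum_{|I|=k}\prod_{i\in I}\xi_{i,e}.$$
We have $|P(x_e)-\log(1+x_e)|\le10^{-m_n}\le n^{-6}$. Summed over $O(n^2)$ edges, this is negligible. Since $|P|\le1$ on the disc of radius $0.6$, Cauchy's estimate gives $|P^{(k)}(x_e)|/k!\le2^k$.

Let $\Sigma$ be the conditional covariance matrix of the centred vector $(\xi_{i,e})_e$. By (19), its operator norm is at most $v\max_e|\widehat M_e|^{-2}$. Hence
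$$\|\Sigma\|\lesssim|j|^{4a+2b},\qquad4m_n\|\Sigma\|/n'\le1/2 .$$
The $U_k$ of different orders are uncorrelated, and
$$\mathbb E\,U_k(e)\overline{U_k(e')}=\binom{n'}k^{-1}(\Sigma_{ee'})^k.$$
The matrix with entries $(\Sigma_{ee'})^k$ is a principal submatrix of $\Sigma^{\otimes k}$, so its norm is at most $\|\Sigma\|^k$. Using $\binom{n'}k\ge(n'/k)^k$ and (4), the conditional variance of $Z$ is at most
$$\sum_ew_e^2\,\sum_{k=1}^{m_n}\Big(\frac{4k\|\Sigma\|}{n'}\Big)^k\le\frac{16\|\Sigma\|}{n'}\sum_ew_e^2\lesssim\frac{R_{|j|}|j|^{4a+2b}}n .$$
This proves (21). ∎

## Appendix B. Proof of Theorem 6

Let $s_i$ and $\xi_i$ be the Euclidean norms of $([\ell]_j)$ and $(\widehat{[\ell]}_j-[\ell]_j)$ on $\mathcal B_i$. Put $W_i=\xi_i^2$ if the block is kept, and $W_i=s_i^2$ otherwise. Since $f\in\mathcal F_a^d$, the expression in square brackets in (7) is
$$\lesssim\sum_i2^{2ai}W_i+n^{-2p}.$$

Suppose that $\xi_i\le3\nu_i$. Then a kept block has $s_i\ge3\nu_i$, and a discarded block has $s_i\le9\nu_i$. In either case $W_i\le81\min\{s_i^2,\nu_i^2\}$. If instead $\xi_i>3\nu_i$, then $W_i\le(6\nu_i+\xi_i)^2\le9\xi_i^2$.

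By (19), we may apply (20) with $\mathbb E\xi_i\le\nu_i$, $\varsigma^2\le v/n'$ and $t=\nu_i$. This gives
$$\mathbb P(\xi_i>3\nu_i)\le e^{-|\mathcal B_i|/3}+C_qn^{1-q/2}\qquad\text{for every }q>2 .$$
Also $\mathbb E\xi_i^4\lesssim\nu_i^4$, since each coordinate has fourth moment $O(n^{-2})$. Take $q$ large and recall that $2^i\le n$. The Cauchy–Schwarz inequality yields
$$\sum_i2^{2ai}\,\mathbb E\big[\xi_i^2\mathbf 1_{\{\xi_i>3\nu_i\}}\big]\lesssim1/n.$$
Finally, $2^{2ai}s_i^2\lesssim2^{-2pi}$. Therefore
$$\sum_i2^{2ai}\,\mathbb EW_i\lesssim\frac1n+\sum_i\min\Big\{2^{-2pi},\frac{2^{(2a+D)i}}n\Big\}\lesssim\Psi_n .$$
The theorem follows from (7). ∎
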